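# Fixed-budget Dictionaries for Kernel-based Predictive Control: Worst-case Forgetting and Retention Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online data-driven kernel-based predictive control (DDKPC) builds its predictor from at most $M$ stored samples. Liu, Li, Wang and Xie select them by an approximate linear dependency (ALD) test with pruning, in order to preserve what was learned earlier. We ask how much this rule preserves, and how much any rule can. The measure is the largest posterior variance at a past sample, in the worst case over streams whose features lie within $\epsilon$ of an $n$-dimensional subspace. Let $\gamma$ be the regularization parameter, $\sigma=\gamma+\epsilon^2$, $\Lambda=\log(1/\sigma)$ and $\chi=n\Lambda/M$. In hindsight, $2n$ samples attain $4\sigma$. For $\Lambda\ge64$, $n\ge8\Lambda^2$ and $2n\le M\le n\Lambda/12$, we prove that the ALD rule with its best threshold attains only $\sigma e^{\Theta(\chi)}$. With small thresholds it can incur a prediction error of order one on a plant that never changes. In the same range, every rule incurs $\Omega(\sigma\chi)$. If also $M\ge Cn\log^3\chi$ for an absolute constant $C$, a deterministic fixed-memory rule that knows $n$ and $\epsilon$ attains $O(\chi(\gamma+\epsilon^2\log^3\chi))$. This is optimal up to a constant when $\epsilon^2\log^3\chi\le\gamma$. The lower bounds use open-loop streams.

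## I. Introduction

Kernel methods make it possible to control a nonlinear plant directly from recorded input-output windows [1], [2]. The online computation grows with the number of stored windows. A controller that keeps collecting data must therefore decide which windows to keep.

Liu, Li, Wang and Xie [1] point out that first-in-first-out (FIFO) replacement can lose earlier operating regions. Their rule admits a sample if it is sufficiently novel and, when the dictionary is full, evicts the sample best explained by the others. Their online stability theorem then assumes that the predictor stays accurate [1, Assumption 10]. This leaves a question that arises even for a time-invariant plant: *does the rule keep what it has learned, and what is the best that any fixed-budget rule can do?*

We measure this by the *retention error*, the largest posterior variance that a dictionary assigns to a sample seen earlier. With the notation of the abstract, the lower bounds are proved in the range

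$$\Lambda\ge64,\qquad n\ge8\Lambda^2,\qquad 2n\le M\le n\Lambda/12, \tag{1}$$

in which $12\le\chi\le\Lambda/2$. Put $h=\lceil\log_2(12\chi)\rceil$. The contributions are the following.

- **c1)** Under (1), the worst-case retention error of the ALD rule with its best threshold lies between $\sigma(e^{\chi/12}-1)$ and $\sigma e^{\chi+2}$. For all thresholds up to the first value, a single stream drives the error to at least $1/5$.
- **c2)** Under (1), every rule has retention error at least $\sigma\chi/1000$ on some stream, with probability at least $1/2$ if it is randomized. An error of order $\sigma$ thus needs a budget of order $n\Lambda$, at which pruning is unnecessary.
- **c3)** For $\chi\ge1$, $M\ge192nh^3$ and known $n,\epsilon$, a multilevel rule attains $48\chi(\gamma+31h^3\epsilon^2)$ on every stream. If side information may be stored, $O(\sigma\chi^3)$ is attainable already for $M\ge18n$.

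The closest earlier work falls into four groups.

- *Compared with kernel dictionary methods.* The ALD test is due to Engel, Mannor and Meir [3], who prove finiteness of the dictionary without a budget. Eviction by a related independence measure appears in [4]. We know of no retention analysis for the rule of [1].
- *Compared with offline selection.* Neumayer and Ullrich [5] prove a sharp comparison between maximum-volume subsets and Kolmogorov widths. See also [6] for volumetric spanners. The hindsight bound $4\sigma$ is a regularized form of the result of [5] and is not claimed as new.
- *Compared with streaming coresets.* The online algorithms of [7]–[9] never evict, and their sizes grow with the logarithm of a condition number. The corresponding lower bounds in [7], [8] forbid eviction, and that of [10] concerns monotone ellipsoid updates. Theorem 3 allows arbitrary eviction. Its use of nearly orthogonal vectors follows [8], [9].
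- *Compared with sparsification.* The randomized method of [11] evicts samples, but it approximates the whole Gram matrix using weights that can grow with the stream. Our bounds concern the unweighted predictor and do not depend on the stream length. We adapt the barrier method of [12] and the merge-and-reduce technique. Placing an online filter before merge-and-reduce is also a known device [13].

*Notation.* Logarithms without a base are natural. The vectors $e_i$ are orthonormal, $\phi\phi^*$ is the map $f\mapsto\langle\phi,f\rangle\phi$, and $\preceq$ is the semidefinite order. Traces are taken on the span of the finitely many features involved.

## II. Preliminaries and Problem Formulation

### A. The kernel predictor and its certificate

Let $K$ be a positive semidefinite kernel on $\Omega$ with $K(\zeta,\zeta)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(\zeta)=K(\cdot,\zeta)$. In DDKPC, a sample $\zeta$ consists of past inputs, past outputs and future inputs. Its label $q(\zeta)$ is a future output, and $\|q\|_{\mathcal H}\le\Gamma$.

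Given a stream $\zeta_1,\zeta_2,\dots$, write $\phi_i=\phi(\zeta_i)$. A dictionary $D$ is a finite set of indices. It has Gram matrix $\bar{\mathbf K}_D$, kernel vector $\mathbf k_D(\zeta)$ and operator $S_D=\sum_{i\in D}\phi_i\phi_i^*$. For $\gamma>0$, the predictor is

$$q_D^{ker}(\zeta)=\sum_{i\in D}g_iq(\zeta_i),\qquad g=(\bar{\mathbf K}_D+\gamma I)^{-1}\mathbf k_D(\zeta).$$

Its posterior variance $\delta_D(\zeta)=K(\zeta,\zeta)-\mathbf k_D(\zeta)^\top g$ has the standard forms

$$\delta_D(\zeta)=\gamma\langle\phi(\zeta),(\gamma I+S_D)^{-1}\phi(\zeta)\rangle=\max_{f\ne0}\frac{f(\zeta)^2}{\|f\|^2+\gamma^{-1}\sum_{i\in D}f(\zeta_i)^2}, \tag{2}$$

$$\delta_D(\zeta)=\min_{g}\Big\|\phi(\zeta)-\sum_{i\in D}g_i\phi_i\Big\|^2+\gamma\|g\|^2. \tag{3}$$

The coefficient vector of the predictor is the minimizer in (3). Hence $|q_D^{ker}(\zeta)-q(\zeta)|\le\Gamma\sqrt{\delta_D(\zeta)}$. Moreover, $\delta_D$ does not increase when $D$ grows, and it is at most $\gamma$ at stored samples. Schur complements give, for $i\in D$,

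$$\frac1{[(\bar{\mathbf K}_D+\gamma I)^{-1}]_{ii}}=\gamma+\delta_{D\setminus i}(\zeta_i)=\frac{\det(\bar{\mathbf K}_D+\gamma I)}{\det(\bar{\mathbf K}_{D\setminus i}+\gamma I)}. \tag{4}$$

### B. Problem formulation

**Assumption 1.** All features $\phi_t$ lie within distance $\epsilon>0$ of a subspace of dimension at most $n$, and $\sigma=\gamma+\epsilon^2\le1/2$.

The subspace is unknown. Any stream that some $n$-sample dictionary certifies at level $\epsilon^2$ has this property, by (3). For a kernel of rank $n$, such as a polynomial kernel, $\epsilon$ can be arbitrarily small. We set $\Lambda=\log(1/\sigma)$ and $\chi=n\Lambda/M$.

**Definition 1.** A *rule with budget $M$* causally selects dictionaries with $D_0=\emptyset$, $D_t\subseteq D_{t-1}\cup\{t\}$ and $|D_t|\le M$. Its *retention error* on a stream is

$$\mathcal R=\sup_t\max_{s\le t}\delta_{D_t}(\zeta_s).$$

Worst cases are taken over kernels and streams satisfying Assumption 1.

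The *ALD rule* [1, Section V-B] has a threshold $\nu>0$ and admits $\zeta_t$ if $\delta_{D_{t-1}}(\zeta_t)>\nu$. If the dictionary is full, it first evicts an index minimizing (4).

### C. Two auxiliary lemmas

**Lemma 1.** *Let Assumption 1 hold and $|D|=N$.*

1. *The eigenvalues of $\bar{\mathbf K}_D$ other than the $n$ largest sum to at most $N\epsilon^2$.*
2. *For $\rho>0$, $\log\det(I+\bar{\mathbf K}_D/\rho)\le n\Lambda+2N\sigma/\rho$.*
3. *If $N\ge2n$, then (4) is at most $4\sigma$ for some $i\in D$.*

*Proof.* Projecting onto the subspace and its complement writes $\bar{\mathbf K}_D$ as a sum of two Gram matrices. One has rank at most $n$, and the other has trace at most $N\epsilon^2$. Ky Fan's principle gives the first claim.

For the second, bound $\log(1+\lambda/\rho)$ by $\Lambda+\sigma\lambda/\rho$ for the $n$ largest eigenvalues and by $\lambda/\rho$ for the rest. Then use $\operatorname{tr}\bar{\mathbf K}_D\le N$.

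For the third, the $N-n$ smallest eigenvalues of $\bar{\mathbf K}_D+\gamma I$ sum to at most $N\sigma$. By Cauchy–Schwarz, its inverse has trace at least $(N-n)^2/(N\sigma)\ge N/(4\sigma)$. ∎

This yields the hindsight benchmark. For a finite stream with more than $M\ge2n$ samples, let $D$ maximize $\det(\bar{\mathbf K}_D+\gamma I)$ among sets of size $M$. Any $t\notin D$ minimizes (4) within $D\cup\{t\}$, so $\delta_D(\zeta_t)\le4\sigma$.

The lower bounds use the following family of streams. For vectors $z_t\in\mathbb R^n$, define

$$\lambda_D(z)=\max_{f\ne0}\frac{(f^\top z)^2}{\|f\|^2+\sum_{i\in D}(f^\top z_i)^2}=\min_g\Big\|z-\sum_{i\in D}g_iz_i\Big\|^2+\|g\|^2. \tag{5}$$

We call $\lambda_{D\setminus i}(z_i)$ the *score* of a stored sample $i$.

**Lemma 2.** *Let $\sigma\le1/2$ and $\|z_t\|^2\le e^\Lambda/2$ for $t\le N$. With the linear kernel on the unit ball, the stream $\zeta_t=(\sqrt\sigma z_t,\epsilon e_t)\in\mathbb R^{n+N}$ satisfies Assumption 1, and*

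$$\delta_D(\zeta_t)=\epsilon^2+\sigma\lambda_D(z_t)\quad\text{for }t\notin D.$$

*The ALD rule evicts a sample of smallest score. If $M\ge2n$, that score is at most $3$.*

*Proof.* Let $Z$ have columns $z_i$, $i\in D$. Then $\bar{\mathbf K}_D+\gamma I=\sigma(Z^\top Z+I)$ and $\mathbf k_D(\zeta_t)=\sigma Z^\top z_t$, which gives the identity. The quantity (4) therefore equals $\sigma(1+\text{score})$, and Lemma 1 applies. ∎

## III. Retention of the ALD Rule

### A. What the rule guarantees

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $M\ge2n$ and $\nu\ge8\sigma$, the ALD rule admits at most $M+2n\Lambda$ samples in total.*
2. *If $\nu=\sigma e^{\chi+2}$, it never prunes, and $\mathcal R\le\nu$.*

*Proof.* Lemma 1 with $\rho=\sigma$ gives

$$\det(\bar{\mathbf K}_D+\gamma I)\le\sigma^{|D|}e^{n\Lambda+2|D|}. \tag{6}$$

For the first claim, divide this determinant by $(4\sigma)^{|D|}$. The quotient starts at $1$ and never exceeds $2^Me^{n\Lambda}$. By (4) and Lemma 1, an eviction does not decrease it, and an insertion at least doubles it.

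For the second claim, after $N\ge1$ admissions without pruning the determinant exceeds $\nu^N$. Then (6) gives $N\chi<n\Lambda$, that is, $N<M$. The dictionary only grows, so $\mathcal R\le\nu$. ∎

With budget $2n$ and threshold $8\sigma$, all but finitely many samples are thus predicted well *when they arrive*. They need not be predicted well afterwards.

### B. Forgetting

**Theorem 2 (Forgetting under the ALD rule).** *Let (1) hold. There is a finite stream satisfying Assumption 1 for the linear kernel, such that the following holds for every $\nu\le\sigma(e^{\chi/12}-1)$.*

1. *At some time, $\delta_D\le2\sqrt\sigma$ at every sample of the stream, past or future.*
2. *At the end, a past sample $\zeta_*$ has $\delta_D(\zeta_*)\ge1/5$. For a fixed $q$ of norm one, also $|q_D^{ker}(\zeta_*)-q(\zeta_*)|\ge1/4$.*

*For every threshold $\nu>0$, the worst-case retention error is at least $\sigma(e^{\chi/12}-1)$.*

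*Proof.* One direction $e_0$ will be carried by successive groups of samples. Each group has half the amplitude of its predecessor, yet makes that predecessor the most redundant part of the dictionary.

*Step I (the stream).* Set

$$p=\lfloor n/4\rfloor,\quad r=\lceil M/p\rceil,\quad P=6r,\quad R=\lfloor\Lambda\rfloor,$$

$$G=e^{\chi/24},\quad H=e^{\Lambda/12},\quad A=e^{\Lambda/2}/2.$$

By (1), $8\le r\le6\Lambda/\chi$ and $48\le P\le3\Lambda\le H$.

Choose mutually orthogonal pieces of $\mathbb R^n$: a unit vector $e_0$, $p$ planes, and blocks with bases $e_{k,1},\dots,e_{k,P}$ for $k=0,\dots,R$. They fit because $1+n/2+3\Lambda(\Lambda+1)\le n$.

The stream begins with $M$ *fillers*, at most $r$ in each plane. The $i$th filler in a plane is $(1,G^i)$. Next, with $\mathbf 1_k=\sum_je_{k,j}$, define

$$a_{k,j}=2^{-k}Ae_0+He_{k,j},\qquad b_k=H^2\mathbf 1_k,\qquad c_{k,j}=H^3e_{k,j}.$$

Let $\mathcal A_k=(a_{k,1},\dots,a_{k,P},b_k)$ and $\mathcal C_k=(c_{k,1},\dots,c_{k,P})$. After the fillers, present

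$$\mathcal A_0,\ \mathcal A_1,\ \mathcal C_0,\ \mathcal A_2,\ \mathcal C_1,\ \dots,\ \mathcal A_{R-1},\ \mathcal C_{R-2},\ \mathcal A_R.$$

The $a_{k,j}$ have squared norm at most $A^2+H^2$. All other vectors have squared norm at most $1+e^{\Lambda/2}$. So Lemma 2 applies.

*Step II (all samples are admitted).* For the $i$th filler of a plane, taking $f=(0,1)$ in (5) gives

$$\lambda_D\ge\frac{G^{2i}}{1+G^2+\dots+G^{2i-2}}>G^2-1.$$

Taking $f=e_{k,j}$ gives the lower bounds $H^2$, $H^4/(1+H^2)$ and $H^6/(1+H^2+H^4)$ for $a_{k,j}$, $b_k$ and $c_{k,j}$ on arrival. Each is at least $H^2/2>G^2$. Since $\nu\le\sigma(G^2-1)$, every sample is admitted. Each sample after the fillers therefore causes an eviction.

*Step III (lower bounds on scores).* Taking $f=(1,0)$ shows that a stored filler always has score at least $1/r=6/P$. By the computation of Step II, $c_{k,j}$ always has score at least $H^2/2$. The same holds for $b_k$ until $\mathcal C_k$ begins.

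For $a_{k,j}$, take $f=e_{k,j}-\mathbf 1_k/P$, which is orthogonal to $b_k$. Until $\mathcal C_k$ begins, the score is at least

$$\frac{H^2(1-1/P)^2}{1+H^2/P}\ge\frac P4>3.$$

By Lemma 2, no $c_{k,j}$ is ever evicted, and no member of $\mathcal A_k$ is evicted before $\mathcal C_k$ begins.

*Step IV (old groups disappear).* We show by induction on $k\ge2$ that no member of $\mathcal A_0,\dots,\mathcal A_{k-2}$ remains after $\mathcal A_k$ has been processed.

While $\mathcal A_k$ arrives, all of $\mathcal A_{k-1}$ and $\mathcal C_{k-2}$ are stored, by Step III. We have

$$a_{k-2,j}=\frac{c_{k-2,j}}{H^2}+\frac2P\sum_ia_{k-1,i}-\frac{2b_{k-1}}{PH},\qquad b_{k-2}=\frac1H\sum_jc_{k-2,j}.$$

The squared coefficient norms are $H^{-4}+4/P+4/(PH)^2$ and $P/H^2$, both at most $5/P$. By (5), every stored member of $\mathcal A_{k-2}$ has score at most $5/P$.

Every other stored sample has score at least $6/P$, by Step III and the induction hypothesis. Each of the $P+1$ evictions therefore removes a member of $\mathcal A_{k-2}$ as long as one is left. This proves the claim.

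*Step V (conclusion).* Let $\zeta_*$ correspond to $a_{0,1}$. Just after it is stored, apply (5) with coefficient $2^{-k}$ on $a_{0,1}$ for $a_{k,j}$, and with $g=0$ for all other samples. This gives $\lambda_D\le1+e^{\Lambda/2}$ throughout, and the first assertion follows.

In the final dictionary, only $\mathcal A_{R-1}$ and $\mathcal A_R$ have an $e_0$ component. Thus

$$\sum_{i\in D}(e_0^\top z_i)^2\le5PA^24^{-R}\le15\Lambda(e/4)^\Lambda\le\tfrac14.$$

Taking $f=e_0$ gives $\delta_D(\zeta_*)\ge\sigma A^2/(5/4)=1/5$.

Let $q$ be the $e_0$ coordinate, so that $q(\zeta_*)=1/2$. The vector of stored labels has norm at most $\sqrt\sigma/2$. The coefficients $g=(Z^\top Z+I)^{-1}Z^\top a_{0,1}$ have norm at most $\|a_{0,1}\|/2\le1/(2\sqrt\sigma)$. Hence $|q_D^{ker}(\zeta_*)|\le1/4$.

Finally, any larger threshold discards a first sample with $K(\zeta_1,\zeta_1)=\sigma(e^{\chi/12}-1)$. This value is below $1/5$, which proves the last assertion. ∎

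## IV. Optimal Retention under a Fixed Budget

We first show that a loss linear in $\chi$ is unavoidable. We then construct a rule whose loss is of that order.

### A. A lower bound for every rule

**Theorem 3 (Cost of online selection).** *Let (1) hold. Consider any rule with budget $M$, possibly randomized and with unlimited side information. There is a stream satisfying Assumption 1 for the linear kernel on which $\mathcal R\ge\sigma\chi/1000$ with probability at least $1/2$.*

*Proof.* Each round offers more directions than the rule can store. All later rounds are then made orthogonal to a test vector for one direction that was probably dropped. The labels are taken to be zero.

*Step I (the stream).* Choose a power of two $Q$ with $n/8<Q^2\le n/2$. Following DeVore [14], let $\mathcal F\subset\mathbb R^{Q^2}$ consist of the normalized indicator vectors of the graphs of polynomials of degree at most three over the field with $Q$ elements. Two such graphs meet in at most three points. Hence

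$$|\mathcal F|=Q^4\ge4M,\qquad (v^\top v')^2\le72/n\quad\text{for }v\ne v'.$$

Let $R=\lfloor\Lambda/4\rfloor\ge\Lambda/5$. Draw $v_1,\dots,v_R$ independently and uniformly from $\mathcal F$. Round $k=1,\dots,R$ presents, in a fixed order, the vectors

$$z_{k,v}=\sqrt\Lambda\,2^k\Big(v,\,-\sum_{i<k}2^{-i}(v_i^\top v)e_i\Big)\in\mathbb R^{Q^2}\times\mathbb R^R,\qquad v\in\mathcal F.$$

Here $Q^2+R<n$ and $\|z_{k,v}\|^2\le\frac43\Lambda4^R\le e^{\Lambda/2}$, so Lemma 2 applies. The test vector $f_j=(2^{-j}v_j,e_j)$ has $\|f_j\|^2\le5/4$, and

$$f_j^\top z_{k,v}=\begin{cases}\sqrt\Lambda\,2^{k-j}v_j^\top v,&k\le j,\\0,&k>j.\end{cases} \tag{7}$$

*Step II (missed rounds).* Call round $j$ *missed* if, at its end, no sample of the form $z_{k,v_j}$ is stored. The stream up to that time is independent of $v_j$. So the round is missed with probability at least $1-M/|\mathcal F|\ge3/4$.

By Markov's inequality, at least $R/2$ rounds are missed with probability at least $1/2$. Fix $v_1,\dots,v_R$ for which this remains true over the randomness of the rule.

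*Step III (averaging).* Let the final dictionary $D$ contain $M_k$ samples of round $k$. If round $j$ was missed, then $D$ contains no $z_{k,v_j}$ with $k\le j$. By (7),

$$T_j:=\sum_{i\in D}(f_j^\top z_i)^2\le\frac{72\Lambda}{n}\sum_{k\le j}4^{k-j}M_k.$$

The sum of $T_j$ over missed rounds is at most $96\Lambda M/n$. On the event of Step II, some missed round therefore has $T_j\le192\Lambda M/(nR)\le960\Lambda/\chi$. For that round, (5) gives

$$\lambda_D(z_{j,v_j})\ge\frac{\Lambda}{5/4+960\Lambda/\chi}\ge\frac{\chi}{961}.$$

Lemma 2 completes the proof. ∎

**Remark 1.** When $\epsilon^2=\gamma$, the bound carries over to the Gaussian kernel $e^{-\|\zeta-\zeta'\|^2/2}$. Use the samples $\zeta=\sqrt\gamma z_{k,v}$, which have $\|\zeta\|^2\le\sqrt\gamma$. The Taylor features of degree at least two have total squared norm at most $\|\zeta\|^4/2\le\gamma$, so Assumption 1 holds. The function $(f_j^\top\zeta)e^{-\|\zeta\|^2/2}$ has norm $\|f_j\|$. Inserting it in (2) gives $\mathcal R\ge\gamma\chi/1000$ on the same event.

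### B. A multilevel rule

In Theorem 2, each eviction is justified by samples that are later evicted themselves, and the losses multiply. The rule below prevents this by recording how much each stored sample stands for. Its basic step removes half of a batch.

**Lemma 3.** *Let Assumption 1 hold, $0<\vartheta\le1/2$, $m\ge12n/\vartheta^2$ and $\mu=12\epsilon^2/\vartheta$. From any set $E$ of $2m$ samples one can compute $E'\subset E$ with $|E'|=m$ and*

$$S_E\preceq\frac2{1-\vartheta}(S_{E'}+\mu I).$$

*The computation uses only $\bar{\mathbf K}_E$ and polynomially many arithmetic operations.*

*Proof.* Put $S=S_E$ and $\ell_k=(k-\vartheta m)/(2m)$. Starting from $E_{2m}=E$, we remove one sample at a time. For the set $E_k$ of size $k$ we maintain

$$B_k:=\mu I+S_{E_k}-\ell_kS\succ0,\qquad \ell_ku_k\le\ell_{2m}\vartheta m/3,$$

where $u_k=\operatorname{tr}(SB_k^{-1})$. Initially $B_{2m}=\mu I+\vartheta S/2$, and Lemma 1 gives

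$$u_{2m}\le2n/\vartheta+2m\epsilon^2/\mu\le\vartheta m/3.$$

Let $k>m$. Since $\ell_{2m}\le3\ell_k$, we have $u_k\le\vartheta m$. Set $B=B_k+S/(2m)$, $u=\operatorname{tr}(SB^{-1})$ and $v=\operatorname{tr}(SB^{-1}SB^{-1})$. Convexity of $s\mapsto\operatorname{tr}(S(B-sS)^{-1})$ gives $u+v/(2m)\le u_k$.

For $i\in E_k$, let $\alpha_i=\langle\phi_i,B^{-1}SB^{-1}\phi_i\rangle$ and $\beta_i=\langle\phi_i,B^{-1}\phi_i\rangle$. From $S_{E_k}\preceq B+\ell_{k-1}S$ and $S_{E_k}\preceq S$,

$$\sum_i\alpha_i\le u+\ell_{k-1}v,\qquad\sum_i(1-\beta_i)\ge k-u\ge2m\ell_k.$$

Hence some $i$ has $\beta_i<1$ and $\alpha_i/(1-\beta_i)\le u/(2m\ell_k)+v/(2m)$. Remove it. Then $B_{k-1}=B-\phi_i\phi_i^*\succ0$, and the Sherman–Morrison formula gives

$$u_{k-1}=u+\frac{\alpha_i}{1-\beta_i}\le\Big(1+\frac1{2m\ell_k}\Big)u_k.$$

Since $\ell_{k-1}=\ell_k(1-1/(2m\ell_k))$, it follows that $\ell_{k-1}u_{k-1}\le\ell_ku_k$. At $k=m$, the inequality $B_m\succ0$ gives the claim. ∎

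**Algorithm 1: Multilevel dictionary update**

1. Set $h=\lceil\log_2(12\chi)\rceil$, $m=\lfloor M/(4h)\rfloor$, $\vartheta=1/(2h)$, $\mu=24h\epsilon^2$ and $\omega=2/(1-\vartheta)$.
2. Start with empty levels $L_0,\dots,L_h$ and $\rho=4\sigma$. The dictionary is $D=\bigcup_jL_j$. Write $\Sigma=\rho I+\sum_j\omega^jS_{L_j}$.
3. When $\zeta_t$ arrives, discard it if $\langle\phi_t,\Sigma^{-1}\phi_t\rangle\le1$. Otherwise add it to $L_0$.
4. For $j=0,\dots,h-1$ in turn, if $|L_j|=2m$, apply Lemma 3 to $L_j$. Move the selected half to $L_{j+1}$, discard the other half, and increase $\rho$ by $\omega^{j+1}\mu$. Return to step 3.

Step 3 is a weighted ALD test. If $\mathbf W$ is the diagonal matrix of the weights $\omega^j$, it discards $\zeta_t$ when

$$K(\zeta_t,\zeta_t)-\mathbf k_D(\zeta_t)^\top(\bar{\mathbf K}_D+\rho\mathbf W^{-1})^{-1}\mathbf k_D(\zeta_t)\le\rho.$$

The algorithm thus needs only the stored samples, their levels and $\rho$. The predictor remains the unweighted one of Section II.

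### C. Retention guarantees

**Theorem 4 (Retention under the multilevel rule).** *Let Assumption 1 hold, $\chi\ge1$ and $M\ge192nh^3$. Put*

$$\nu_\star=48\chi(\gamma+31h^3\epsilon^2).$$

*Then Algorithm 1 has budget $M$ and $\mathcal R\le\nu_\star$. Moreover,*

$$\delta_{D_t}(\zeta)\le(\nu_\star/\gamma)\,\delta_{D_s}(\zeta)\quad\text{for all }s\le t\text{ and }\zeta\in\Omega. \tag{8}$$

*Proof.* *Step I (monotonicity).* Lemma 3 applies because $m\ge48nh^2$. It shows that step 4 never decreases $\Sigma$. Hence $\Sigma_t$, the value after sample $t$, is nondecreasing. It dominates $4\sigma I+S_{J_t}$, where $J_t$ is the set of all samples admitted so far. Whether $\zeta_s$ was admitted or not,

$$\langle\phi_s,\Sigma_t^{-1}\phi_s\rangle\le1\quad\text{for }s\le t. \tag{9}$$

*Step II (budget).* By Step I, each admission at least doubles $\det(I+\bar{\mathbf K}_{J_t}/(4\sigma))$. Lemma 1 gives $|J_t|\log2\le n\Lambda+|J_t|/2$, so

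$$|J_t|\le6n\Lambda=6\chi M. \tag{10}$$

Level $j$ therefore receives at most $6\chi M/2^j$ samples in total, and $|L_h|\le M/2$. The other levels hold at most $2mh\le M/2$ samples together.

*Step III (accuracy).* Since $(1-\vartheta)^h\ge1/2$, we have $\omega^j\le2^{j+1}$ for $j\le h$. In particular, $\omega^h\le48\chi$. Level $j$ is halved at most $6\chi M/(2^{j+1}m)$ times, and $m\ge M/(5h)$. Hence

$$\rho\le4\sigma+12h\chi M\mu/m\le4\sigma+1440\chi h^3\epsilon^2\le\nu_\star.$$

It follows that $\Sigma_t\preceq(\nu_\star/\gamma)(\gamma I+S_{D_t})$. By (2),

$$\delta_{D_t}(\zeta)\le\nu_\star\langle\phi(\zeta),\Sigma_t^{-1}\phi(\zeta)\rangle.$$

Together with (9), this gives $\mathcal R\le\nu_\star$. Together with $\Sigma_t\succeq\Sigma_s\succeq\gamma I+S_{D_s}$, it gives (8). ∎

Suppose that (1) holds, $M\ge192nh^3$ and $h^3\epsilon^2\le\gamma$. Then the optimal worst-case retention error is $\Theta(\sigma\chi)$, whereas that of the best-tuned ALD rule is $\sigma e^{\Theta(\chi)}$. Without the last condition, Theorems 3 and 4 differ by a factor $O(\log^3\chi)$. The constants are large, so Theorem 4 establishes the optimal order and is not a practical tuning recommendation.

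## V. Discussions

### A. Budgets proportional to the dimension

For large $\Lambda$, Theorem 4 omits budgets between order $n$ and order $n\log^3\Lambda$. The exponential loss can be avoided there too, if the rule may remember the operator $S_J$ of all admitted samples. For an explicit $n$-dimensional feature map, this is one $n\times n$ matrix. For a general kernel, it requires the unlabeled admitted samples, which do not enter the predictor.

**Theorem 5.** *Let Assumption 1 hold, $\chi\ge1$ and $M\ge18n$. A deterministic rule with budget $M$, which knows $n$ and $\epsilon$ and keeps $S_J$ as side information, attains $\mathcal R\le C\sigma\chi^3$ for an absolute constant $C$.*

*Proof.* Admit $\zeta_t$ if $\langle\phi_t,\Sigma^{-1}\phi_t\rangle>1$, where now $\Sigma=4\sigma I+S_J$. Then (9) and (10) hold as before. Set

$$\ell=1/(324\chi),\qquad W=4(36\chi)^2,\qquad\mu=36W\epsilon^2.$$

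Give each stored sample a weight $w_i$, equal to $1$ on admission. Write

$$F=\sum_{i\in D}w_i\phi_i\phi_i^*,\qquad B=\mu I+F-\ell S_J,\qquad u=\ell\operatorname{tr}(S_JB^{-1}).$$

We maintain

$$B\succ0,\qquad w_i\le W,\qquad u+\ell\sum_{i\in D}\sqrt{w_i}\le3\ell|J|. \tag{11}$$

An admission adds $(1-\ell)\phi_t\phi_t^*$ to $B$ and increases $u$ by at most $\ell/(1-\ell)\le2\ell$. It therefore preserves (11).

Suppose now that $|D|=M+1$. By (10) and (11), $u\le M/18$, and more than $M/2$ samples have $\sqrt{w_i}\le36\chi$. Let $\beta_i=\langle\phi_i,B^{-1}\phi_i\rangle$. Using $B\preceq\mu I+WS_D$ and Lemma 1,

$$\sum_{i\in D}w_i\beta_i=\operatorname{tr}(I-\mu B^{-1})+u\le n+\frac{(M+1)W\epsilon^2}{\mu}+u\le\frac M6.$$

Hence some $i$ has $\sqrt{w_i}\le36\chi$ and $w_i\beta_i\le1/3$. Put

$$\alpha=\ell\langle\phi_i,B^{-1}S_JB^{-1}\phi_i\rangle,\qquad c=\frac{w_i\alpha}{1-w_i\beta_i}.$$

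If $c\le\ell\sqrt{w_i}$, evict $i$. This keeps $B\succ0$ and increases $u$ by $c$. Otherwise multiply $w_i$ by four, which decreases $u$ by $3w_i\alpha/(1+3w_i\beta_i)\ge c$. Both operations preserve (11). Repeat until a sample is evicted, which must happen because the weights are bounded.

Finally, $B\succ0$ gives $\Sigma\preceq(4\sigma+\mu/\ell)I+(W/\ell)S_D$. By (2) and (9), $\mathcal R\le4\sigma+36W\sigma/\ell$. ∎

At $M=18n$, under (1), this rule loses a factor $O(\log^3(1/\sigma))$ relative to the benchmark $4\sigma$. The ALD rule loses a fixed power of $1/\sigma$, whatever its threshold.

### B. Consequences for online DDKPC

Consider a time-invariant plant with noise-free labels, and let the hypotheses of Theorem 4 hold. Pass the offline data through Algorithm 1, and suppose that the resulting dictionary has $\Gamma\sqrt{\delta_D}\le\bar d$ on $\Omega$. By (8), the online accuracy condition [1, Assumption 10] then holds with

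$$\bar d_{on}=\bar d\sqrt{\nu_\star/\gamma},$$

for every update period. Theorem 4 covers every stream, including those generated in closed loop.

The ALD rule has no comparable property. Take $\Omega$ to be the set of samples in Theorem 2. The uniform prediction error grows from at most $\sqrt2\,\sigma^{1/4}$ to at least $1/4$.

That stream consists of data windows of a stable linear plant. Take $y_t=e_0^\top u_{t-1}$, windows with one past and one future step, and the linear kernel in the past input. The samples are then applied as an open-loop input. We do not claim that the DDKPC feedback itself generates this input.

## VI. Numerical Example

The following example is evaluated in closed form. It shows that forgetting also occurs in fixed dimension, outside the range (1).

Take the linear kernel, $M=569$, $\gamma=16^{-R}$ with an integer $R\ge7$, and $\nu=16\gamma$. As [1] permits, we start from a given dictionary. It holds four copies of each of 94 orthonormal vectors.

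Use a further direction $e_0$ and three further blocks $\mathbb R^{64}$. Let $v_{k,j}=e_j-\mathbf 1/64$ in block $k\bmod3$. Round $k=0,\dots,R+4$ presents

$$\zeta_{k,j}=\tfrac12\,4^{-k}e_0+\tau_kv_{k,j},\qquad\tau_k=2^{k+3}\sqrt\gamma,\qquad j=1,\dots,64.$$

The data have rank $n=284$, so $M>2n$.

To bound $\delta/\gamma$ at $\zeta_{k,j}$, use $f=v_{k,j}$ in (2). The numerator is $(63/64)^2\tau_k^2$. The regularization, the rest of round $k$ and the earlier rounds each add at most $\tau_k^2/64$ to the denominator. So $\delta/\gamma>20$ on arrival, and every sample is admitted.

Until $\zeta_{k+3,j}$ is stored, round $k+3$ adds at most $\tau_k^2$ more. The leave-one-out value of $\delta/\gamma$ therefore stays above $0.9$. For the initial samples it exceeds $0.33$. Once $\zeta_{k+3,j}$ is stored, the identity

$$\zeta_{k,j}=\tfrac18\zeta_{k+3,j}+\tfrac{1-2^{-9}}{16}\sum_i\zeta_{k+1,i}$$

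bounds the value at $\zeta_{k,j}$ by $17/64<0.27$.

By induction, the full dictionary always holds the initial samples and the latest 193 samples. On this stream the rule coincides with FIFO. At the end, $f=e_0$ gives $\delta_D(\zeta_{0,1})>0.23$, while the variance without any data is about $0.25$.

For $R=7$, this happens after 768 samples, with $\gamma\approx3.7\times10^{-9}$. A dictionary of the same size chosen in hindsight attains $1.5\times10^{-8}$ at every sample.

## VII. Conclusion

In the range (1), the ALD rule loses a factor exponential in $\chi=n\log(1/\sigma)/M$ in the worst case, and every rule loses a factor at least linear in $\chi$. The linear order is attained with fixed memory when $M\ge192nh^3$ and $h^3\epsilon^2\le\gamma$. The exact order without these two conditions remains open. It is also open whether DDKPC feedback can generate a forgetting stream by itself.
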